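# How far a sparse graph can be magnified, with implications for graph representation learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner product models in infinite dimension can generate graphs of constant degree with many triangles, but it has been unclear what one such graph reveals about its model. We show that it determines the local behaviour of much denser graphs with the same latent distribution. Given $n$ nodes of expected degree at most $D$, the mean of any bounded statistic of a radius-$r$ neighbourhood can be predicted at degree $\Delta$ up to the threshold $\Delta^r\log(\Delta/D)=\log n$, and in general no further. The constant is sharp, and nothing is assumed about rank, smoothness or connectivity. Learning to generate these neighbourhoods is strictly harder: for radius one and constant $D$, the limit is $\Delta=(\log n)^{3/5+o(1)}$. We also estimate the local distribution of latent inner products at any constant degree and, for regular manifolds, their dimension.

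## 1 INTRODUCTION

An observed network usually contains only some of the nodes that it might have contained. A generative model is fitted in order to say something about what lies behind the sample: the shape of the latent space, the graph we would see with more nodes, or the synthetic data that could stand in for it.

The random dot product graph, in which link probabilities are inner products of latent positions, is a standard model for these purposes. Seshadhri et al. (2020) proved that in low dimension it cannot combine small degrees with many triangles. Sansford et al. (2023) removed the obstruction by placing the positions on a manifold in infinite dimension, which allows constant degree and constant triangle density together.

Their conclusions about inference were less favourable. Below logarithmic degree, the sample leaves gaps in the manifold. Their remedy, embedding one small region at a time, is justified when the degree diverges and the region is given. This leaves open whether the model can be learned in the constant-degree regime that motivated it.

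At constant degree, a typical node has too few edges for its position to be estimated. Nevertheless, this paper shows that *one sparse graph determines the local statistics of a much denser graph from the same model*, and finds exactly how much denser. For the immediate neighbourhood of a node, a graph of any constant degree suffices to predict up to degree $\log n/\log\log n$. The output of a local method which needs a growing degree can therefore be predicted, on average, from data in which the degree does not grow.

We find a second, lower threshold for fitting a model that generates the denser neighbourhoods correctly. We then turn to the latent geometry itself, and estimate it uniformly over all bounded-degree inner product models.

**Related work.** Latent geometry has been recovered from sparse graphs under specific geometric models. Huang et al. (2025) reconstruct a Riemannian metric at degree $n^{1/2}\operatorname{polylog}n$. Armstrong and Venkatraman (2023) and Dubin et al. (2026) reach constant degree for distance-threshold graphs, above the percolation threshold. Sansford et al. (2026) develop local spectral embedding further. These works recover information about individual nodes. We estimate population quantities, and need neither a manifold nor a giant component.

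Estimation from subgraph counts was developed for a rescaled graphon by Bickel et al. (2011), and Dharmawan and Chin (2026) show that counts of a fixed order can miss latent structure. Particular features of a graph have been estimated from a sample of its nodes, including its degree distribution (Zhang et al., 2015) and number of components (Klusowski and Wu, 2020).

The closest precedent is the unseen species problem, in which a sample can be extrapolated by a logarithmic factor (Good and Toulmin, 1956; Efron and Thisted, 1976; Orlitsky et al., 2016). We borrow the idea of damping an alternating series, which Klusowski and Wu also use. Our passage from counts to distributions follows the moment method of Kong and Valiant (2017), and the rate $\log\log n/\log n$ is known for scalar Poisson mixtures (Miao et al., 2024). We know of no earlier threshold for general neighbourhood statistics or for their generation.

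## 2 MAGNIFYING A SPARSE GRAPH

**Setup.** Let $F$ be a distribution on $\ell^2$ with $\langle x,y\rangle\in[0,1]$ for all $x,y$ in its support. Draw $X_1,\dots,X_n$ independently from $F$, and join each pair $i<j$ independently with probability $\langle X_i,X_j\rangle$. The result, $A$, is an infinite-dimensional random dot product graph. Only $A$ is observed.

Write $\mu=nF$, and let $\mathcal F(n,D)$ be the set of such $F$ satisfying
$$\int\langle x,y\rangle\,d\mu(y)\le D\quad\text{for every $x$ in the support.}\tag{1}$$
The distribution may change arbitrarily with $n$. For a suitable constant $D$, this class contains both constant-degree examples of Sansford et al. (2023). A radius $r\ge1$ is fixed throughout.

**Definition 1 (Magnified neighbourhood).** For $t\ge1$, take a root and a Poisson$(tn)$ number of further nodes. Give them independent positions from $F$ and connect them as above. The *magnified neighbourhood* $B$ is the rooted, unlabelled graph induced on the nodes within distance $r$ of the root. We write $P_{F,t}$ for its law, and $\Delta=tD$ for the new bound on expected degree.

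For a function $f$ from rooted graphs to $[0,1]$, put $\theta_f=\mathbb E f(B)$. For instance, $f$ could embed the neighbourhood and report whether the point cloud looks two-dimensional.

**Question.** For how large a magnification $t$ can $\theta_f$, or the whole law $P_{F,t}$, be learned from $A$?

**Main result.** The two tasks have different thresholds.

**Theorem 2 (Prediction).** Fix $\varepsilon\in(0,1)$. Let $D=D_n$ be bounded away from zero, with $D^r=o(\log n)$.

(a) If $\Delta^r\log t\le(1-\varepsilon)\log n$, there are estimators $\hat\theta_f(A)$ such that
$$\sup_f\ \sup_{F\in\mathcal F(n,D)}\mathbb E|\hat\theta_f-\theta_f|\to0.$$
Each uses $n^{1+o(1)}$ operations and evaluations of $f$, in expectation.

(b) If $\Delta^r\log t\ge(1+\varepsilon)\log n$, there is a statistic $f=f_n$ such that
$$\inf_{\hat\theta}\ \sup_{F\in\mathcal F(n,D)}\mathbb E|\hat\theta-\theta_f|\to\tfrac12.$$

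The risk in (b) is that of ignoring the data. For constant $D$, the threshold is
$$\Delta\sim\left(\frac{r\log n}{\log\log n}\right)^{1/r}.$$

**Theorem 3 (Generation).** Fix $D>0$. Let $\gamma_1=3/5$, let $\gamma_r=1/(r+1)$ for $r\ge2$, and fix $\varepsilon\in(0,\gamma_r)$.

(a) If $\Delta\le(\log n)^{\gamma_r-\varepsilon}$, there is an estimator $\hat F(A)\in\mathcal F(n,D)$ such that
$$\sup_{F\in\mathcal F(n,D)}\mathbb E\,d_{\rm TV}(P_{\hat F,t},P_{F,t})\to0.$$

(b) If $\Delta\ge(\log n)^{\gamma_r+\varepsilon}$, the worst-case expected total variation error of every estimator of $P_{F,t}$ tends to $1$.

**Approach.** Call a rooted graph an *$r$-ball* if all its nodes are within distance $r$ of the root. Its *interior* is the set of nodes within distance $r-1$. Fix a small $\delta\in(0,1)$ and set
$$I=\lfloor(1+\delta)\Delta^{r-1}\rfloor,\qquad K=\lceil(1+\delta)\Delta I\rceil,\qquad w_s=\mathbb P\{\mathrm{Poisson}(\Delta I)\le K-s\}.$$
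A *configuration* $(o,R,R')$ consists of disjoint node sets $R,R'$ and a root $o\in R$ such that:

- the induced graph $A[R]$, rooted at $o$, is an $r$-ball with at most $I$ interior nodes;
- every node of $R'$ has a neighbour in that interior;
- the size $s=|R|+|R'|-1$ is at most $K$.

With $(n)_k=n(n-1)\cdots(n-k+1)$, the estimator is
$$\hat\theta_f=\sum_{(o,R,R')}(-1)^{|R'|}\,w_s\,\frac{(tn)^s}{(n)_{s+1}}\,f(A[R],o).\tag{2}$$
By chance, a large sparse graph contains rare places where the latent space is sampled densely. These are a biased sample of magnified neighbourhoods, and the signs in (2) correct the bias. The weights make this possible using configurations barely larger than $\Delta^r$, which gives the sharp constant.

For the lower bounds, we build an error-correcting code out of latent distributions. One magnified neighbourhood identifies its codeword, although the observed graph does not. The exponent $3/5$ arises because the inner products of $\Delta$ vectors of length at most one can transmit about $\Delta^{5/3}$ bits through a graph. All proofs are in the appendix.

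**Example.** Let $r=1$ and let $f$ indicate that the root is isolated. Replacing $(n)_{s+1}$ by $n^{s+1}$, formula (2) becomes the average over nodes $i$ of $\sum_s w_s(-t)^s\binom{\deg i}{s}$. Without the weights, this is the Good–Toulmin expression $(1-t)^{\deg i}$.

**Model assumptions.** Condition (1), with $D$ known, is the only restriction on $F$. In particular, $D$ may be less than one, so that the graph has no giant component.

**Relation to graphon models.** The proof of Theorem 2(a) never uses positive definiteness. It holds for every symmetric kernel with values in $[0,1]$ that satisfies (1), including rescaled bounded graphons and logistic models.

## 3 IMPLICATIONS

In this section $D$ is constant and $\beta_n=\log\log n/\log n$.

**Local embedding.** Let $\Sigma=\int xx^\top d\mu(x)$. The *core* embedding of Sansford et al. (2023) aims at the inner products $\langle x_i,x_j\rangle$ of nearby nodes. The rows of their *core-periphery slice* have, at population level, inner products $\langle x_i,\Sigma x_j\rangle$. We estimate the distribution of both.

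Fix a connected graph $H$ on $k\ge2$ nodes, such as an edge, a triangle or a star. For $\alpha\in\{0,1\}$, let $\Gamma_H^\alpha$ be the image of the measure
$$\frac1n\prod_{ij\in H}\langle x_i,x_j\rangle\,d\mu(x_1)\cdots d\mu(x_k)\tag{3}$$
under $x\mapsto(\langle x_i,\Sigma^\alpha x_j\rangle)_{i<j}$. It describes the latent configurations that lie behind the copies of $H$ in the graph. We measure error by $\|\nu\|_{\rm BL}=\sup_g|\int g\,d\nu|$, over $1$-Lipschitz functions $g$ bounded by one.

**Theorem 4.** There are estimators such that, uniformly over $\mathcal F(n,D)$,
$$\mathbb E\|\hat\Gamma^1_H-\Gamma^1_H\|_{\rm BL}=O(\beta_n),\qquad \mathbb E\|\hat\Gamma^0_H-\Gamma^0_H\|_{\rm BL}=O(\beta_n^{1/2}).$$
When $H$ is an edge, both minimax risks are $\Omega(\beta_n)$.

The core-periphery rate is therefore optimal. The theorem also recovers the distribution of the link probabilities of the observed edges, although each pair is observed only once.

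**Manifold learning.** Gaps in the sample do not prevent us from finding the dimension of the manifold.

**Corollary 5.** Suppose that $F\in\mathcal F(n,D)$ is supported on unit vectors and that, for unknown constants $d\ge0$ and $c,C>0$,
$$c\rho^d\le\int\mu\{y:\|x-y\|\le\rho\}\,dF(x)\le C\rho^d\qquad(0<\rho\le1).$$
There is an estimator $\hat d(A)$, depending only on $D$, such that $\hat d\to d$ in probability.

The constant-degree examples of Sansford et al. (2023) satisfy this condition with $d=1$.

**Triangles and community structure.** Those examples show that triangles can come from a continuum as well as from communities. Corollary 5 tells the two explanations apart. Small communities, modelled as atoms of $\mu$ with mass bounded below, have $d=0$, whereas a manifold satisfying the condition has $d\ge1$. One graph of any constant degree distinguishes them.

## 4 DISCUSSION

The inner product models that reproduce sparsity and triangles can be learned locally from one graph, with no further structure. The limit is set by the densest patches that occur by chance. Indeed, for $r=1$ the threshold in Theorem 2 is asymptotically the maximum degree of an Erdős–Rényi graph with mean degree $D$.

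Several questions remain. We have not closed the gap between $\beta_n$ and $\beta_n^{1/2}$ for the raw inner products. The estimator in Theorem 3(a) is an exhaustive search. Our lower bounds use irregular latent distributions, and smooth manifolds may permit greater magnification. Finally, the results are asymptotic, and we report no experiments.

## A APPENDIX

### A.1 Technical details of magnified neighbourhoods

"With high probability" means with probability $1-o(1)$, uniformly over the models in question. We write $L=\log\Delta$.

**Subgraph densities.** For a connected graph $H$ on $v$ nodes, let $\tau_H$ be the total mass of (3). Keeping a spanning tree and integrating out its leaves gives
$$\tau_H\le D^{v-1}.\tag{4}$$
A specified copy of $H$ is present in $A$ with probability $\tau_Hn^{1-v}$.

**Thinning.** If $t'\le t$, we obtain a sample from $P_{F,t'}$ by deleting each non-root node of $B$ with probability $1-t'/t$ and taking the radius-$r$ neighbourhood of the root. This operation does not depend on $F$. Each $\theta_f$ at magnification $t'$ is therefore some $\theta_{f'}$ at magnification $t$, and thinning does not increase total variation distance. It suffices to prove Theorems 2 and 3 with equality in their conditions on $\Delta$.

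**Exploration.** Let $G_g$ be the set of nodes at distance exactly $g$ from the root. Given the earlier generations, the positions in $G_g$ form a Poisson process of intensity $tq_g(y)\,d\mu(y)$. Here $q_g(y)$ is the probability that a node at $y$ has a neighbour in $G_{g-1}$ and none in an earlier generation. By (1), the total intensity is at most $\Delta|G_{g-1}|$. Hence, if $\Delta\to\infty$, with high probability
$$|G_g|\le(1+o(1))\Delta^g\qquad(g\le r).\tag{5}$$
Edges within $G_r$ do not affect the generations. Given the generations and their positions, these edges are still independent with their original probabilities.

**The law of $B$.** Let $H$ be an $r$-ball on $\{0,\dots,k\}$ with root $0$ and interior $H^\circ$. Let $p_H(x)$ be the probability that nodes at $x_0,\dots,x_k$ induce exactly $H$, and put
$$\Lambda_H(x)=\int\Big[1-\prod_{i\in H^\circ}(1-\langle x_i,y\rangle)\Big]d\mu(y)\le D|H^\circ|.$$
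A set containing the root is the node set of $B$ exactly when it induces an $r$-ball whose interior has no outside neighbour.

The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) evaluates an expected sum over $k$ distinct Poisson points by adding $k$ points to the process and integrating them against the intensity. It shows that $B$ and its positions, with the non-root nodes in random order, have law
$$\frac{t^k}{k!}\,p_H(x)\,e^{-t\Lambda_H(x)}\,dF(x_0)\,d\mu(x_1)\cdots d\mu(x_k).\tag{6}$$
In particular, summed over $k$ and $H$, this has mass one for every $t>0$.

### A.2 Proof of Theorem 2(a)

**Lemma 6.** Suppose $\Delta\to\infty$ and $\Delta^r=O(\log n)$. Uniformly in $f$ and $F$,
$$\mathbb E\hat\theta_f=\theta_f+o(1),\qquad \operatorname{Var}\hat\theta_f\le n^{-1}t^Ke^{O(K)}.$$

*Proof of the bias bound.* There are $(n)_{k+j+1}/(k!\,j!)$ choices of $(o,R,R')$ with $|R|=k+1$ and $|R'|=j$. Given the positions and edges in $R$, each other node is adjacent to the interior independently with probability $\Lambda_H/n$. Hence
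$$\mathbb E\hat\theta_f=\sum_k\frac{t^k}{k!}\sum_{H:|H^\circ|\le I}f(H)\int p_H\sum_jw_{k+j}\frac{(-t\Lambda_H)^j}{j!}\,dF\,d\mu^k.$$
For $0\le u\le\Delta I$, the binomial theorem gives
$$\sum_jw_{k+j}\frac{(-u)^j}{j!}=e^{-\Delta I}\sum_{l\le K-k}\frac{(\Delta I-u)^l}{l!}=e^{-u}\,\mathbb P\{\mathrm{Poisson}(\Delta I-u)\le K-k\}.$$
Let $k=|B|-1$. On the event $|B^\circ|\le I$, let $Z$ be conditionally Poisson with mean $\Delta I-t\Lambda_B$, given $B$ and its positions. Comparison with (6) yields
$$\mathbb E\hat\theta_f=\mathbb E\big[f(B);\ |B^\circ|\le I,\ k+Z\le K\big].$$

The first restriction holds with high probability by (5), and always if $r=1$. For the second, let $z>1$. Multiplying (6) by $z^ke^{-(z-1)t\Lambda_H}$ gives (6) at magnification $zt$, which has mass one. Therefore
$$\mathbb E\big[z^{k+Z};\ |B^\circ|\le I\big]\le e^{(z-1)\Delta I}.$$
With $z=1+\delta$, Markov's inequality gives
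$$\mathbb P(|B^\circ|\le I,\ k+Z>K)\le\exp\{-\Delta I[(1+\delta)\log(1+\delta)-\delta]\}\to0.$$

*Proof of the variance bound.* Group the configurations by $S=R\cup R'$, writing $\hat\theta_f=n^{-1}\sum_Sh(S)$. The term $h(S)$ depends only on $A[S]$, and vanishes if $|S|>K+1$. At most $|S|2^{|S|}$ configurations have union $S$, and $n^{s+1}/(n)_{s+1}\le2$, so
$$|h(S)|\le e^{O(K)}t^{|S|-1}.\tag{7}$$
Disjoint node sets induce independent graphs. Bounding the remaining covariances, and using Jensen's inequality for the products of means,
$$\operatorname{Var}\hat\theta_f\le\frac2{n^2}\sum_{i=1}^n\mathbb E\Big(\sum_{S\ni i}|h(S)|\Big)^2.\tag{8}$$

A *hub* of a node set is a connected subset to which all its other nodes are adjacent. If $h(S)\ne0$, then $S$ has a hub of at most $I$ nodes. If also $h(S')\ne0$ and $i\in S\cap S'$, the two hubs together with $i$ form a hub of $U=S\cup S'$.

Each $U$ arises from $e^{O(K)}$ triples $(i,S,S')$, and (7) gives $|h(S)h(S')|\le e^{O(K)}t^Kt^{|U|-1}$. Choose a hub of size $c$, one of its $c^{c-2}$ possible spanning trees, and $j$ further nodes. By (1) and (4),
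$$\begin{aligned}
\sum_Ut^{|U|-1}\,\mathbb P(U\text{ has a hub of size}\le2I+1)
&\le\sum_{c=1}^{2I+1}\sum_{j\ge0}t^{c-1+j}\,\frac{n^cc^{c-2}}{c!}\Big(\frac Dn\Big)^{c-1}\frac{(cD)^j}{j!}\\
&\le n\sum_{c=1}^{2I+1}e^c\Delta^{c-1}e^{c\Delta}=ne^{O(K)}.
\end{aligned}\tag{9}$$
Substitution into (8) proves the lemma. ∎

Now take $\Delta^r\log t=(1-\varepsilon)\log n$. The assumptions on $D$ give $t\to\infty$, $\Delta\to\infty$ and $K=o(\log n)$. Since $K\le(1+\delta)^2\Delta^r+1$, the variance is at most
$$n^{-1+(1+\delta)^2(1-\varepsilon)+o(1)},$$
which tends to zero for small $\delta$.

To compute (2), enumerate the connected sets of size at most $I$ and the subsets of their neighbours. By the count in (9), this takes $ne^{O(K)}=n^{1+o(1)}$ steps in expectation. The thinning reduction costs a further factor of at most $e^{O(K)}$. ∎

### A.3 A code made of latent distributions

Suppose $\Delta\to\infty$ and $\Delta^r\le\log n$, and put $\eta=1/L$. Let an integer $b$ and positive numbers $p,\lambda$ satisfy
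$$\begin{gathered}
L^2\le b\le\Delta,\qquad \max(1,\eta^2\sqrt b)\le\lambda\le\sqrt b,\\
p\Delta^{r-1}\to0,\qquad \lambda p(1+\Delta^{r-2})\to0,\qquad \lambda p\Delta^r\ge b^{3/2}L^5.
\end{gathered}\tag{10}$$
Define an alphabet of $2^b+b$ vectors in $\mathbb R^{1+b}$:
$$x_s=\sqrt p\,(1,\eta b^{-1/4}s)\quad(s\in\{\pm1\}^b),\qquad y_j=\sqrt p\,(1,\sqrt\lambda\,e_j)\quad(1\le j\le b).$$
With $\kappa=\eta\sqrt\lambda\,b^{-1/4}\le\eta$, their inner products are
$$\langle x_s,x_{s'}\rangle=p\Big(1+\frac{\eta^2\langle s,s'\rangle}{\sqrt b}\Big),\quad \langle x_s,y_j\rangle=p(1+\kappa s_j),\quad \langle y_j,y_{j'}\rangle=p(1+\lambda\mathbf 1_{j=j'}).$$
Nodes at $y_j$ will be used to read the $j$th sign of other nodes.

Let $M=\lceil\Delta^{3r}\rceil$. A *word* is a list $c=(s^1,\dots,s^M)$ of sign vectors with $|\langle s^a,s^{a'}\rangle|\le L\sqrt b$ whenever $a\ne a'$. By Hoeffding's inequality, a uniformly random list is a word with probability at least $1-2M^2e^{-L^2/2}\to1$.

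Let $F_c$ put mass $(1-\eta)/M$ at each $x_{s^a}$ and mass $\eta/b$ at each $y_j$. Its inner products lie in $[(1-\eta)p,2\lambda p]\subset[0,1]$. On its support, $\int\langle x,y\rangle\,dF_c(y)\le(1+2\eta)p$.

Set $J=\lceil np(1+2\eta)/D\rceil$ and $m=n/J$, so that $mp=(1-o(1))D$. Given words $c_1,\dots,c_J$, place the distributions $F_{c_u}$ in mutually orthogonal subspaces, called *blocks*, and let $F$ be their average. Each block has $\mu$-mass $m$, and $F\in\mathcal F(n,D)$.

**Lemma 7.** Fix $\delta\in(0,1)$. There are a set $\mathcal C$ of $V=\lfloor2^{(1-\delta)b\Delta^r}\rfloor$ words and a decoder with the following property. For any $c_1,\dots,c_J\in\mathcal C$, given that the root lies in block $u$, the decoder maps $B$ to $c_u$ with high probability.

*Proof.* Fix the word $c$ of the root's block. On the event (5), condition (10) gives, uniformly in $y$ in that block and $g\le r$,
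$$q_g(y)\ge\big(1-O(\lambda p\Delta^{r-2})\big)\big(1-e^{-(1-\eta)p|G_{g-1}|}\big)=(1-o(1))\,p|G_{g-1}|.$$
Since $tmp=(1-o(1))\Delta$, induction shows that, with high probability, $G_r$ has conditional intensity at least $(1-o(1))\Delta^rF_c$. Also $\Delta^r/M\to0$ and $\eta\Delta^r/b\ge L^4$. Hence, with high probability:

- $G_r$ contains nodes with at least $N=\lceil(1-\delta/2)\Delta^r\rceil$ different indices $a$;
- for every $j$, the set $Y_j$ of nodes of $G_r$ at $y_j$ has size at least $\eta\Delta^r/(2b)$.

A node of $G_r$ with index $a$ has Binomial$(|Y_j|,p(1+\kappa s^a_j))$ neighbours in $Y_j$. Read its $j$th sign as $+1$ if this number exceeds $p|Y_j|$, and as $-1$ otherwise. We have
$$\kappa^2p|Y_j|\ge\frac{\eta^3\lambda p\Delta^r}{2b^{3/2}}\ge\frac{L^2}2.$$
By Chernoff's bound, each reading is wrong with probability $e^{-\Omega(L^2)}$. There are $O(\Delta^{r+1})$ readings, so all are correct with high probability.

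The decoder knows neither the indices nor the sets $Y_j$, so it tries every possibility. It gives up if $|G_r|>2\Delta^r$. Otherwise, a *guess* consists of disjoint sets $Y_1,\dots,Y_b\subset G_r$ and an assignment of distinct indices to $N$ other nodes of $G_r$. There are at most
$$(M+b+1)^{2\Delta^r}=2^{o(b\Delta^r)}$$
guesses, since $b\ge L^2$. Through the reading rule, each guess prescribes $Nb$ signs of a word. A word *fits* $B$ if it agrees with some guess. We have shown that the true word fits with high probability.

We finish with Shannon's random coding argument. Draw $2V$ independent uniform words, and let the decoder return the one that fits, if exactly one does. A word independent of $B$ agrees with a given guess with probability at most $2\cdot2^{-Nb}$. The probability that some wrong word fits is therefore at most $4V\,2^{-Nb+o(b\Delta^r)}\to0$. Fix a draw whose average decoding error is $o(1)$, and keep the $V$ words with the smallest errors. ∎

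### A.4 Proof of Theorem 2(b)

Take $\Delta^r\log t=(1+\varepsilon)\log n$, so that $t\to\infty$, $\Delta\to\infty$ and $\log t\le L+O(1)$. The choices
$$b=\lceil L^2\rceil,\qquad\lambda=1,\qquad p=\Delta^{1-r}/\log t$$
satisfy (10). Choose $\delta>0$ with $(1-2\delta)(1+\varepsilon)>1$, apply Lemma 7, and let $k=\lfloor(1-2\delta)\Delta^r\rfloor$.

The product measures $F_c^{\otimes k}$, $c\in\mathcal C$, lie in a vector space of dimension $(2^b+b)^k\le2^{(b+1)k}<V$. They are therefore linearly dependent. The coefficients of a dependence sum to zero, because each measure has mass one. Normalising the positive and negative coefficients gives distributions $\pi_0,\pi_1$ on $\mathcal C$, *with disjoint supports*, such that
$$\sum_c\pi_0(c)F_c^{\otimes k}=\sum_c\pi_1(c)F_c^{\otimes k}.\tag{11}$$

Under hypothesis $i\in\{0,1\}$, draw the $J$ words independently from $\pi_i$. The allocation of observed nodes to blocks has the same law under both hypotheses. Given an allocation with at most $k$ nodes in each block, (11) shows that the positions, and hence $A$, also have the same law.

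Since $m\le D\Delta^{r-1}\log t$, we have $m/k=O(\log t/t)$. The probability that some block has more than $k$ nodes is at most
$$J(em/k)^k\le n\exp\{-(1-o(1))k\log t\}\to0.$$
The two laws of $A$ are thus at total variation distance $o(1)$.

Let $f$ indicate that the decoder returns a word in the support of $\pi_1$. Then $\theta_f=o(1)$ for every model drawn under hypothesis $0$, and $\theta_f=1-o(1)$ for every model drawn under hypothesis $1$. The two average risks of any estimator consequently sum to at least $1-o(1)$. The constant estimator $1/2$ gives the matching upper bound. ∎

### A.5 Proof of Theorem 3(a)

Take $\Delta=(\log n)^{\gamma_r-\varepsilon}$.

**Step 1: a small dictionary.** We find $n^{o(1)}$ fixed laws whose convex hull is within $o(1)$, in total variation, of every $P_{F,t}$.

Suppose $r\ge2$. The expected number of paths of length $g$ from the root is at most $\Delta^g$. Given such a path, its endpoint has expected degree at most $\Delta+g$. So $B$ has $O(\Delta^{r+1})$ edges in expectation, and at most $L\Delta^{r+1}$ with high probability. There are $\exp\{O(\Delta^{r+1}L^2)\}=n^{o(1)}$ such connected rooted graphs, and their point masses form the dictionary.

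Suppose $r=1$, and put $\xi=\Delta^{-1/3}$. With high probability the root has at most $2\Delta$ neighbours. Given their positions, the edges among them are independent, with probabilities given by their Gram matrix $Q$.

The Johnson–Lindenstrauss lemma provides vectors of dimension $O(\xi^{-2}L)$ whose Gram matrix is entrywise within $\xi/2$ of $Q$. Round their coordinates to multiples of $\Delta^{-2}$. This gives a matrix $Q'$ entrywise within $\xi$ of $Q$, from a fixed list of size $\exp\{O(\Delta^{5/3}L^2)\}$.

We now generate each edge in two stages.

- If $Q'_{ij}\le1/2$, put $Q''_{ij}=\max(Q'_{ij}-\xi,0)$. Force the edge to be present with probability $(Q_{ij}-Q''_{ij})/(1-Q''_{ij})$.
- If $Q'_{ij}>1/2$, put $Q''_{ij}=\min(Q'_{ij}+\xi,1)$. Force it to be absent with probability $(Q''_{ij}-Q_{ij})/Q''_{ij}$.

Each unforced pair is then joined with probability $Q''_{ij}$. This reproduces the probabilities $Q_{ij}$ exactly. Each pair is forced with probability at most $4\xi$, so with high probability at most $16\Delta^{5/3}$ pairs are forced.

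Given $Q'$ and the set of forced pairs, the law of $B$ is determined. These laws form a dictionary of size $\exp\{O(\Delta^{5/3}L^2)\}=n^{o(1)}$.

In both cases, rounding the mixture weights shows that $\{P_{F,t}:F\in\mathcal F(n,D)\}$ has an $o(1)$-net of size $\exp(n^{o(1)})$. Doubling the radius, we may take its members $P_i=P_{F_i,t}$ from the family itself.

**Step 2: many statistics at once.** Use (2) with $\delta=1/2$. Since $r\gamma_r<1$, we have $K\log\log n=o(\log n)$. By Lemma 6, $\hat\theta_f$ is uniformly consistent.

With high probability, $A$ has maximum degree at most $\log n$. In such a graph, each node lies in at most $((K+1)\log n)^{K+1}=n^{o(1)}$ connected sets of size at most $K+1$.

Define the distance between two graphs to be the least number of nodes that cover all pairs on which they differ. By (7), $\hat\theta_f$ is Lipschitz with constant $a=n^{-1+o(1)}$ on graphs of maximum degree at most $\log n$. As in the literature on node privacy (Kasiviswanathan et al., 2013), extend it to a function $\tilde\theta_f$ on all graphs with the same constant. McShane's extension theorem allows this.

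Generate $A$ from the independent variables $(X_i,(U_{ij})_{j<i})$, where the $U_{ij}$ are uniform variables deciding the edges. Changing the $i$th variable affects only pairs containing $i$. McDiarmid's inequality gives
$$\mathbb P(|\tilde\theta_f-\mathbb E\tilde\theta_f|>n^{-1/4})\le2\exp\{-2n^{-1/2}/(na^2)\}=\exp(-n^{1/2-o(1)}).$$
Since $\tilde\theta_f=\hat\theta_f$ with high probability, it follows that $\mathbb E\tilde\theta_f=\theta_f+o(1)$. A union bound now shows that any fixed collection of $\exp(n^{1/3})$ statistics is estimated simultaneously to within $o(1)$, with high probability.

**Step 3: selection.** We use the minimum distance rule of Yatracos (1985). Estimate the probabilities of all the sets $E_{jk}=\{H:P_j(H)>P_k(H)\}$. Output the $F_i$ whose law $P_i$ has the smallest maximum discrepancy from these estimates.

If $P_j$ is the net member nearest the truth, its discrepancy is $o(1)$ with high probability, and so is that of $P_i$. Then $d_{\rm TV}(P_i,P_j)=P_i(E_{ij})-P_j(E_{ij})=o(1)$. ∎

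### A.6 Proof of Theorem 3(b)

By thinning, we may decrease $\varepsilon$ and take $\Delta=(\log n)^{\gamma_r+\varepsilon}$ with $\Delta^r\le\log n$. Let $\lambda=\sqrt b$, where
$$(b,p)=\begin{cases}\big(\lfloor\Delta^{2/3}/L^5\rfloor,\ \Delta^{-1/3}\big)&\text{if }r=1,\\[2pt] \big(\lfloor\Delta/L^6\rfloor,\ \Delta^{1-r}/L\big)&\text{if }r\ge2.\end{cases}$$
These choices satisfy (10), and $b\Delta^r=\Delta^{1/\gamma_r-o(1)}=\omega(\log n)$. Lemma 7, with $\delta=1/2$, gives $V\ge n^2$ words. Choose $c_1,\dots,c_J$ independently and uniformly among them.

Let $q(c)$ be the fraction of blocks with word $c$. The decoder maps $P_{F,t}$ to a law within $o(1)$ of $q$. Given an estimator $\hat P$, let $\hat q$ be its image under the decoder. Then
$$1-d_{\rm TV}(\hat P,P_{F,t})\le o(1)+\sum_c\min\{\hat q(c),q(c)\}\le o(1)+\sum_{u=1}^J\min\{\hat q(c_u),1/J\}.\tag{12}$$

Block $u$ contains more than $mL$ observed nodes with probability at most $1/L$. Suppose it does not. Condition on the allocation to blocks, all positions outside block $u$, the edge variables $U_{ij}$ and any randomness of the estimator. The word $c_u$ is still uniform.

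Now $\hat q$ is determined by the positions in block $u$, so it is one of at most $2^{(b+1)mL}$ fixed distributions. In both cases $(b+1)mL=O(\Delta^r/L^4)=o(\log n)$. Each fixed distribution gives $c_u$ expected mass at most $1/V$. Summing over them, the conditional expectation of $\hat q(c_u)$ is at most $n^{o(1)}/V$.

The expectation of the right side of (12) is therefore at most $o(1)+1/L+Jn^{o(1)}/V\to0$. ∎

### A.7 Proof of Theorem 4

Constants here depend only on $H$ and $D$. Put $q=\binom k2$.

**Estimating densities.** Let $H'$ be connected, with $v\le1/(2\beta_n)$ nodes. The number of labelled copies of $H'$ in $A$, multiplied by $n^{v-1}/(n)_v$, is unbiased for $\tau_{H'}$. Disjoint copies are independent. Two copies can overlap in at most $(v+1)^v$ ways, and their union is then connected. By (4), the variance is at most
$$4(v+1)^v\max(1,D)^{2v}/n\le n^{-1/2+o(1)}.\tag{13}$$

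**Replacing inner products by paths.** We have $\operatorname{tr}\Sigma\le n$, because $\|x\|\le1$. The nonzero eigenvalues of $\Sigma$ are those of the integral operator with kernel $\langle x,y\rangle$ on $L^2(\mu)$. By (1) and Schur's test, $\|\Sigma\|\le D$. For $h\ge1$,
$$\langle x,\Sigma^hy\rangle=\int\langle x,z_1\rangle\langle z_1,z_2\rangle\cdots\langle z_h,y\rangle\,d\mu^h(z).$$
Multiplying the integrand of (3) by $\langle x_i,\Sigma^hx_j\rangle$ thus amounts to joining $i$ and $j$ by a new path with $h$ interior nodes.

Let $\ell$ be the largest integer with $k+q\ell^{2-\alpha}\le1/(2\beta_n)$. If $\alpha=1$, put $\tilde\Gamma=\Gamma^1_H$.

If $\alpha=0$, use the Chebyshev-type polynomial $\psi$ of degree $\ell$ defined by
$$\psi(D\sin^2\phi)=\frac{\sin((2\ell+1)\phi)}{(2\ell+1)\sin\phi}.$$
It satisfies $\psi(0)=1$. On $[0,D]$, it satisfies $|\psi|\le1$ and $u\psi(u)^2\le D/(2\ell+1)^2$. Define $\tilde\Gamma$ like $\Gamma^0_H$, but with entries $\langle x_i,(1-\psi(\Sigma))x_j\rangle$. These lie in $[-2,2]$, and are linear combinations of $\langle x_i,\Sigma^hx_j\rangle$ for $1\le h\le\ell$. Moreover,
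$$\frac1n\iint\langle x,\psi(\Sigma)y\rangle^2\,d\mu\,d\mu=\frac1n\operatorname{tr}\{\Sigma^2\psi(\Sigma)^2\}\le\frac D{(2\ell+1)^2}.$$

If $i$ and $j$ are at distance $h$ in a spanning tree of $H$, the $(x_i,x_j)$ marginal of (3) is at most $Cn^{-1}\langle x,\Sigma^{h-1}y\rangle\,d\mu\,d\mu$. Also
$$\frac1n\iint\langle x,\Sigma^{h-1}y\rangle^2\,d\mu\,d\mu=\frac1n\operatorname{tr}\Sigma^{2h}\le D^{2h-1}.$$
The Cauchy–Schwarz inequality now gives $\|\tilde\Gamma-\Gamma^0_H\|_{\rm BL}\le C/\ell$.

**Matching moments.** In both cases, $\tilde\Gamma$ is supported on a fixed cube in $\mathbb R^q$. A polynomial of degree at most $\ell$ in each variable, bounded by a constant on a fixed cube, has monomial coefficients of total absolute value at most $C^\ell$. This applies in particular to $\psi$.

Each moment of $\tilde\Gamma$ of degree at most $\ell$ in each variable is therefore a linear combination of densities $\tau_{H'}$ on at most $k+q\ell^{2-\alpha}$ nodes. Its coefficients have total absolute value at most $C^{\ell^{2-\alpha}}=n^{o(1)}$. By (13), all these moments can be estimated with a maximum error $\zeta$ satisfying $\mathbb E\zeta\le n^{-1/4+o(1)}$.

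Let $\hat\Gamma$ be a nonnegative measure on the cube, of mass at most $D^{k-1}$, that minimises the maximum discrepancy from the estimated moments. Its moments are within $2\zeta$ of those of $\tilde\Gamma$.

By Jackson's theorem (DeVore and Lorentz, 1993), applied in each coordinate, a $1$-Lipschitz function on the cube is uniformly within $C/\ell$ of a polynomial of degree at most $\ell$ in each variable. Hence
$$\|\hat\Gamma-\Gamma^\alpha_H\|_{\rm BL}\le C/\ell+C^\ell\zeta.$$
Since $\ell$ has order $\beta_n^{-1/(2-\alpha)}$, the upper bounds follow.

**Lower bound.** We use the moment-matching method of Lepski et al. (1999). Let $v=\lceil2/\beta_n\rceil$. Bernstein's theorem says that the best uniform approximation of $|z-7/12|$ on $[1/2,2/3]$ by polynomials of degree $v$ has error of order $1/v$. By Hahn–Banach duality, there are distributions $\nu_0,\nu_1$ on this interval with the same first $v$ moments, whose integrals of $|z-7/12|$ differ by $\Omega(1/v)$.

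Let $J=\lceil n/D\rceil$ and $m=n/J$. Under model $i$, a position is $ze_u$, where $u$ is uniform on $\{1,\dots,J\}$ and $z$ independently has law $(\delta_1+\nu_i)/2$. Both models satisfy (1).

The probability of any graph on at most $v$ nodes of one block is a polynomial of degree less than $v$ in each node's $z$. Its mean is the same in both models. Some block has more than $v$ nodes with probability at most $J(em/v)^v\to0$. So the two laws of $A$ are at total variation distance $o(1)$.

When $H$ is an edge, $\Gamma^0_H$ equals $(m/2)z\,d\nu_i(z)$ on $[1/2,2/3]$, and its remaining mass lies in $[1/4,4/9]\cup\{1\}$. Take a bounded Lipschitz function equal to $|z-7/12|/z$ on the first set and zero on the second. It separates the two measures by $\Omega(1/v)=\Omega(\beta_n)$.

For $\alpha=1$, every entry is multiplied by $m\,\mathbb Ez^2$. This factor is the same in both models and is of constant order, so the same separation holds. ∎

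### A.8 Proof of Corollary 5

For unit vectors, $\langle x,y\rangle=1-\|x-y\|^2/2$. Put $\rho=1/\log\log n$. Let $g$ equal zero below $1-\rho^2/2$, equal one above $1-\rho^2/8$, and be linear in between. With $H$ an edge, the hypothesis gives
$$\frac c2\Big(\frac\rho2\Big)^d\le\int g\,d\Gamma^0_H\le C\rho^d.$$
The Lipschitz constant of $g$ is $O(\rho^{-2})$. By Theorem 4, $\int g\,d\hat\Gamma^0_H$ estimates this integral with expected error $O(\rho^{-2}\beta_n^{1/2})=o(\rho^d)$. The estimate is therefore positive with high probability, and
$$\hat d=\frac{\log\int g\,d\hat\Gamma^0_H}{\log\rho}\to d$$
in probability. ∎
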